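# Adaptive rates of the highly adaptive lasso on decision trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares regression on $[0,1)^d$ penalized by the Hardy–Krause variation, also known as the highly adaptive lasso. We ask whether it attains the parametric rate $k/n$ when the regression function is constant on $k$ boxes. For lattice and for random designs, we bound the risk by an explicit geometric complexity. For sums of separated boxes, we prove a lower bound that matches it up to logarithmic factors and holds for every choice of the tuning parameter.

On balanced product partitions the rate is $k/n$, which settles a problem left open by Fang, Guntuboyina and Sen. On decision trees the answer is negative: the worst-case rate is $k^{3/2}/n$ under a minimal volume condition, and $k^{3/2-1/(2d)}/n$ under a minimal width condition. The lower bound $k^{3/2}/n$ persists for $\ell_1$-penalized ensembles of trees of arbitrary depth.

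## 1. Introduction

### 1.1. Model and method

Fix $d\ge 2$ and consider the regression model
$$Y_i=f^\star(X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$
where $X_i\in[0,1)^d$ and the $\varepsilon_i$ are independent standard Gaussian variables, independent of the design. The features are the orthant indicators $\varphi_z(x)=\mathbf 1\{x_r\ge z_r\text{ for all }r\}$. We work under one of two designs.

- **(L) Lattice design.** The $X_i$ enumerate $\prod_{r=1}^d\{0,1/n_r,\dots,1-1/n_r\}$. The admissible $z$ are the lattice points.
- **(R) Random design.** The $X_i$ are i.i.d. with law $P$, whose density $p$ takes values in $[1/b,b]$. Every $z\in[0,1)^d$ is admissible.

Let $\mathcal F$ be the linear span of the admissible features. Each $f\in\mathcal F$ has a unique finite expansion $f=\sum_z\beta_z(f)\varphi_z$. Its *knots* are the points $z\ne0$ with $\beta_z(f)\neq0$, and its Hardy–Krause variation anchored at $0$ is $V(f)=\sum_{z\ne0}|\beta_z(f)|$. The penalized and constrained estimators are
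$$\hat f_\lambda\in\operatorname*{argmin}_{f\in\mathcal F}\ \tfrac12\|Y-f\|_n^2+\lambda V(f),\qquad \hat f^{\,t}\in\operatorname*{argmin}_{f\in\mathcal F,\ V(f)\le t}\|Y-f\|_n^2 .$$
Both are finite Lasso problems, since the features have at most $(n+1)^d$ distinct restrictions to the design. Under (R), we do not restrict the knots to the data points, as some implementations do.

We write $P_n$, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical measure, inner product and norm. Without a subscript, inner products and norms refer to Lebesgue measure on $[0,1)^d$. Under (L), the two norms agree on $\mathcal F$. We set $L=\log(en)$. The constants $C,c>0$ depend only on $d$ and $b$ unless stated otherwise.

### 1.2. Examples

**Product partitions.** Cut the $r$-th axis into $k_r$ intervals. A function that is constant on the $k=\prod_r k_r$ resulting cells has fewer than $k$ knots.

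**Trees and sums of trees.** The indicator of a box $\prod_r[x_r,x'_r)$ is a signed sum of at most $2^d$ features. A sum of axis-aligned decision trees with $k$ leaves in total therefore has at most $2^dk$ knots.

**Separated boxes.** A nonempty finite family $\mathcal Q$ of boxes is *separated* if the boxes obtained by doubling them about their centers are pairwise disjoint and contained in $[0,1/2]^d$. The knots of $\sum_{Q\in\mathcal Q}\alpha_Q\mathbf 1_Q$, with all $\alpha_Q\neq0$, are then the vertices of the boxes.

### 1.3. Previous work

The highly adaptive lasso was introduced in [2]. On balls of $V$, its squared error is of order $n^{-2/3}$ up to logarithms [3, 7]. In dimension one it is total variation denoising, which attains the rate $k/n$, up to logarithms, on functions with $k$ pieces of comparable lengths [6, 9].

Less is known about adaptation when $d\geq2$. Fang, Guntuboyina and Sen [7] obtain the rate $k/n$ on product partitions for least squares under the shape constraint of entire monotonicity. For the Hardy–Krause estimator they treat functions with a single knot, and leave the general piecewise constant case open. Ortelli and van de Geer [13, 14] prove oracle inequalities for a close variant that penalizes each ANOVA margin separately. Their rates are parametric for a bounded number $s$ of knots, but superlinear in $s$. For a regular grid of knots in the plane, they obtain $s^{3/2}/n$ up to logarithms. These adaptive results all concern lattice designs. For comparison, optimal decision trees attain $k\log(n)/n$ on a lattice for every tree with $k$ leaves [5].

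We use several known ideas. Projecting part of the noise on a small subspace comes from [6]. In [13, 14] it is combined with interpolating tensors and an enlarged active set. Interpolating certificates are used in [15, 4] to bound prediction errors over continuous dictionaries of smooth features. Offset Rademacher processes come from [11]. Bellec [1] bounds the risk of the Lasso from below by treating small and large tuning parameters separately.

### 1.4. Contributions

We identify a complexity $\Gamma$ made of two terms. The first depends on the volumes available around the knots. The second is a sum over the hyperplanes that contain knots, and is smaller when the knots share their coordinates. The risk is at most $\sigma^2\Gamma/n$ up to logarithms, and an analogous bound holds under random design. For separated boxes and $n$ polynomially large, no tuning parameter does better.

This gives the following worst-case rates, all sharp up to logarithmic factors (Corollary 2.5).

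| Signal with $k$ pieces | Rate |
|---|---|
| Product partition, cells of volume $\gtrsim1/k$ | $k/n$ |
| Trees, width $\gtrsim k^{-1/d}$ around each knot | $k^{3/2-1/(2d)}/n$ |
| Trees, volume $\gtrsim 1/k$ around each knot | $k^{3/2}/n$ |

The main new step in the upper bounds is to give each hyperplane its own resolution. The lower bound shows that the estimator pays a separate price on each hyperplane, which $\lambda$ cannot reduce.

## 2. Main results

**Definition 2.1 (Protection and complexity).** Let $f_0\in\mathcal F$ have knots $z_1,\dots,z_s$. A *protection* of $f_0$ is a family of pairwise disjoint open boxes
$$B_j=\prod_{r=1}^d(z_{j,r}-\ell_{j,r},\,z_{j,r}+\ell_{j,r})\subset(-1,1)^d\setminus\{0\},\qquad \ell_{j,r}>0.$$
Set $v_j=\prod_r\ell_{j,r}$ and $a_{j,r}=v_j/\ell_{j,r}$. Let $H$ range over the hyperplanes $\{x_r=\text{const}\}$ that contain a knot, and set
$$\gamma_0=\Big(\sum_{j}\frac1{v_j}\Big)^{1/2},\qquad\gamma_H=\Big(\sum_{j:\,z_j\in H}\frac1{a_{j,r}}\Big)^{1/2},$$
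where $r$ is the direction normal to $H$. For $m\ge1$, define
$$\Gamma=\gamma_0+\sum_H\gamma_H,\qquad\Gamma_m=m+\frac{\gamma_0^2}{m}+\sum_H\gamma_H .$$

We have $\gamma_H\ge1$. Since $\sum_jv_j\le1$, the Cauchy–Schwarz inequality gives $s\le\gamma_0\le\Gamma_m$. If $s\geq1$, the choice $m=\gamma_0$ gives $\Gamma_m\le2\Gamma$.

**Theorem 2.2.** *There are constants $C_0,C$ with the following property. Assume:*

1. ***Design:** (L) holds, and $f^\star$ is arbitrary.*
2. ***Oracle:** $f_0\in\mathcal F$ has a protection with $\Gamma_m\le n$.*
3. ***Tuning:** either $\hat f=\hat f_\lambda$ with $\lambda=C_0\,\sigma L^{d/2}/\sqrt{mn}$, or $\hat f=\hat f^{\,t}$ with $t=V(f_0)$.*

*Then*
$$\mathbb E\|\hat f-f^\star\|_n^2\le\|f_0-f^\star\|_n^2+C\,\frac{\sigma^2\,\Gamma_m\,L^{d+1}}{n}.$$

In the next result, $[f]_M$ denotes $f$ clipped to $[-M,M]$. The clipping is applied after the optimization.

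**Theorem 2.3.** *There are constants $C_0,C$ with the following property. Assume:*

1. ***Design:** (R) holds.*
2. ***Signal:** $f^\star\in\mathcal F$ is bounded by $M$ and has a protection with $CL^{2d+1}\Gamma_m\le n$.*
3. ***Tuning:** $\lambda=C_0(\sigma+M)L^{d/2}/\sqrt{mn}$.*

*Then*
$$\mathbb E\|\hat f_\lambda-f^\star\|_n^2+\mathbb E\big\|[\hat f_\lambda]_M-f^\star\big\|^2\le C\,\frac{(\sigma+M)^2\,\Gamma_m\,L^{2d+1}}n .$$

For a separated family $\mathcal Q$, let $F$ range over the $(d-1)$-dimensional faces of its boxes, with areas $|F|$, and set
$$\Gamma(\mathcal Q)=\Big(\sum_{Q}\frac1{|Q|}\Big)^{1/2}+\sum_H\Big(\sum_{F\subset H}\frac1{|F|}\Big)^{1/2}.\tag{1}$$
Protect each vertex of $Q$ with half-widths equal to half the sides of $Q$. This is a protection of $\sum_Q\alpha_Q\mathbf 1_Q$ with $\Gamma\le C\,\Gamma(\mathcal Q)$. The next theorem is therefore a converse to the previous two.

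**Theorem 2.4.** *There are constants $C,c$ with the following property. Let $f^\star=\sum_{Q\in\mathcal Q}\alpha_Q\mathbf 1_Q$ with $\mathcal Q$ separated, and let $\Theta\ge2$. Assume:*

1. ***Design:** (R) holds, or (L) holds with $n_1=\dots=n_d$ and $f^\star\in\mathcal F$.*
2. ***Signal:** $\sigma/\Theta\le|\alpha_Q|\le\sigma\Theta$ for all $Q$, and distinct parallel hyperplanes containing faces are at least $1/\Theta$ apart.*
3. ***Sample size:** $n\ge\Theta^C$.*

*Then*
$$\mathbb E\inf_{\lambda\ge0}\|\hat f_\lambda-f^\star\|_n^2\ge c\,\frac{\sigma^2\,\Gamma(\mathcal Q)}n .$$

The infimum is inside the expectation, so the bound covers all data-driven choices of $\lambda$. It also covers every constrained estimator, since each is a penalized estimator for some $\lambda\geq0$.

**Corollary 2.5.** *Let $f^\star\in\mathcal F$ and $c_0>0$. With $C$ depending also on $c_0$, there is a protection with $\Gamma_k\le Ck^{\theta}$ in each of the following cases:*

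- *(a) $\theta=1$, if $f^\star$ is constant on the $k$ cells of a product partition, each of volume at least $c_0/k$;*
- *(b) $\theta=\frac32-\frac1{2d}$, if $f^\star$ is a sum of trees with $k$ leaves in total and has a protection with all $\ell_{j,r}\ge c_0k^{-1/d}$;*
- *(c) $\theta=\frac32$, if $f^\star$ is such a sum and has a protection with all $v_j\ge c_0/k$.*

*Conversely, let $c_0$ be small enough in terms of $d$. In each case and for infinitely many $k$, the class contains a single tree, with values in $\{0,\sigma\}$ and all leaves of volume at least $c_0/k$, to which Theorem 2.4 applies with $\Theta\le Ck^2$ and $\Gamma(\mathcal Q)\ge ck^\theta$.*

Case (a) and Theorem 2.2 settle the problem left open in [7]. For the constrained estimator with $t=V(f^\star)$, the condition $\Gamma_k\le n$ can be dropped, because the risk never exceeds $\sigma^2$.

One might hope to recover the rate $k/n$ by using all boxes as features. Under (L), define
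$$W(f)=\min\Big\{\sum_Q|\alpha_Q|:\ f=\text{const}+\sum_Q\alpha_Q\mathbf 1_Q\Big\},$$
where $Q$ ranges over all lattice boxes. Let $\tilde f_\lambda$ minimize $\frac12\|Y-f\|_n^2+\lambda W(f)$ over $\mathcal F$. This is a rule ensemble [8] over all rules. Equivalently, it is an ensemble of trees of arbitrary depth with an $\ell_1$ penalty on the leaf values.

**Theorem 2.6.** *Assume (L).*

1. *If $f_0$ is a sum of separated boxes, the bound of Theorem 2.2 holds for $\tilde f_{2^d\lambda}$.*
2. *For every even $k\ge C$, there is a sum $f^\star$ of $k$ separated boxes with values in $\{0,\sigma\}$, which is also a tree with at most $Ck$ leaves of volume at least $c/k$, such that*
$$\mathbb E\inf_{\lambda\ge0}\|\tilde f_\lambda-f^\star\|_n^2\ge c\,\sigma^2k^{3/2}/n$$
*whenever $n\ge k^C$ and $n_1=\dots=n_d$ is a multiple of $16k^2$.*

**Remark 2.7 (On the hyperplane term).** Take $k$ thin horizontal rectangles in the plane. If their vertical sides are aligned, they contribute two terms of order $k$ to (1). After small generic horizontal shifts, they contribute $2k$ terms of order $\sqrt k$. For $n$ large enough, the shifts thus multiply the risk by about $\sqrt k$, although the number and the sizes of the pieces are unchanged.

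**Remark 2.8 (On the scope of the results).** The dimension is fixed and the powers of $L$ are not optimized. The tuning in Corollary 2.5 uses the order of magnitude of $k$. The upper bounds hold for every protection, whereas we prove that $\Gamma$ is sharp instance by instance only for separated boxes.

**Outline of the paper.** Section 3 approximates the features by a small set of Haar functions. Section 4 constructs a certificate that absorbs the approximation error. Section 5 proves Corollary 2.5. Appendices A and B prove the theorems, using standard facts listed in Appendix C.

## 3. Approximating the dictionary

In Sections 3 and 4, we fix $f_0$, a protection, $m\ge1$ and a cut-off $\nu\in[1/(2n^2),1/m]$. We write $\gamma_{j,r}$ for $\gamma_H$ with $H=\{x_r=z_{j,r}\}$.

Let $(\psi_R)$ be the orthonormal tensor product Haar basis of $L^2([0,1)^d)$. We identify the index $R$ with the support $I_1\times\dots\times I_d$. The constant function on an axis counts as one additional level with support $[0,1)$. The *shape* of $R$ is its vector of levels. Each $z$ lies in exactly one $R$ of each shape, and
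$$|\psi_R|=|R|^{-1/2}\mathbf 1_R,\qquad|\langle\varphi_z,\psi_R\rangle|\le|R|^{1/2}\,\mathbf 1\{z\in R\}.\tag{2}$$

Let $\mathcal A$ consist of the $R$ with $|R|\ge\nu$ that satisfy at least one of the following conditions:

- (A1) $|R|\ge1/m$;
- (A2) for some knot $z_j$, $\operatorname{dist}(z_{j,r},I_r)\le|I_r|$ for all $r$;
- (A3) for some $H=\{x_r=t\}$, $|R|\ge(\operatorname{dist}(t,I_r)+|I_r|)/\gamma_H$.

The span of $(\psi_R)_{R\in\mathcal A}$ contains the constants. Let $\Pi$ be the orthogonal projection on this span, and set
$$\omega(z)=\|\varphi_z-\Pi\varphi_z\|,\qquad w_j(z)=\min\Big(\frac1m,\ \max_r\frac{|z_r-z_{j,r}|}{\gamma_{j,r}}\Big).$$

**Lemma 3.1.** *We have $|\mathcal A|\le CL^d\Gamma_m$. For all $z$ and $j$,*
$$\omega(z)^2\le CL^{d-1}/m\qquad\text{and}\qquad\omega(z)^2\le CL^{d-1}\big(\nu+w_j(z)\big).$$

*Proof.* At most $CL^d$ shapes have volume at least $\nu$. Fix one of them. Condition (A1) selects at most $m$ boxes, and (A2) at most $4^ds$. For (A3), put $a=|R|/|I_r|$. The condition reads $\operatorname{dist}(t,I_r)/|I_r|\le\gamma_Ha-1$. It leaves at most $2\gamma_Ha$ choices of $I_r$, and there are $1/a$ choices of the other sides. So each $H$ selects at most $2\gamma_H$ boxes. This bounds $|\mathcal A|$.

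At most $2^d(q+1)^{d-1}$ shapes have volume $2^{-q}$. By (2), for every $v\ge\nu$,
$$\sum_{|R|\le v}\langle\varphi_z,\psi_R\rangle^2\le CvL^{d-1}.\tag{3}$$
The first bound on $\omega$ follows from (A1).

Now let $R\ni z$, with $R\notin\mathcal A$ and $|R|\ge\nu$. Since (A2) fails, some $r$ satisfies $|I_r|<\operatorname{dist}(z_{j,r},I_r)\le|z_r-z_{j,r}|$. Since (A3) fails, $|R|<2|z_r-z_{j,r}|/\gamma_{j,r}$. Since (A1) fails, $|R|<1/m$. Hence $|R|\le2w_j(z)$, and we apply (3) with $v=\max(\nu,2w_j(z))$. ∎

## 4. Certificates

A *tent* with center $y$ and half-widths $\ell_r$ is the function $\Lambda(z)=\prod_r(1-|z_r-y_r|/\ell_r)_+$. Its *size* is $v=\prod_r\ell_r$. If $y_r+\ell_r\le1$ for all $r$, then
$$\Lambda(z)=\langle g,\varphi_z\rangle,\qquad g=(-1)^d\,\partial_1\cdots\partial_d\Lambda.\tag{4}$$
Almost everywhere, $|g|=1/v$ on the support of $\Lambda$ and $g=0$ elsewhere. We call $g$ the *representer* of $\Lambda$. Write $s_j=\operatorname{sign}\beta_{z_j}(f_0)$.

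**Lemma 4.1 (Certificate with a margin).** *Let $4d/\sqrt m\le A\le5d/\sqrt m$. There are tents $\Lambda_q$, with sizes $v(q)$, representers $g_q$ and weights $c_q\ge0$, such that the following holds. Each $\Lambda_q$ is centered at a knot $z_{j(q)}$ and vanishes outside $B_{j(q)}$, and each knot has at most $CL$ tents. Set*
$$\eta=\sum_q s_{j(q)}c_q\Lambda_q,\qquad\mu=A-|\eta|.$$

1. ***Interpolation.** The weights at each knot sum to $A$. Hence $\eta(z_j)=As_j$, $\eta(0)=0$ and $\mu\ge0$.*
2. ***Margin.** We have $\omega(z)\le CL^{(d-1)/2}(\mu(z)+\sqrt\nu)$. The term $\sqrt\nu$ can be omitted if $z$ lies in no $B_j$, or if $z\in B_j$ and $w_j(z)\ge2\nu$.*
3. ***Norm.** We have $\big\|\sum_qc_q|g_q|\big\|^2+\sum_qc_q^2/v(q)\le CL\,\Gamma_m$.*

*Proof.* Fix $j$. For each $r$ and each $\delta\in\{1,\frac12,\frac14,\dots\}$ with $\nu\le\delta\le\gamma_{j,r}/m$, take a tent centered at $z_j$ with weight $\sqrt{\delta/\gamma_{j,r}}$. Its half-widths are those of $B_j$, except that the $r$-th is $\min(\delta,\ell_{j,r})$. Summing geometric series, these weights total at most $4d/\sqrt m$. Add one tent with the half-widths of $B_j$, whose weight brings the total to $A$. As the $B_j$ are disjoint and avoid $0$, point 1 follows.

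If $z$ lies in no $B_j$, then $\mu(z)=A$ and Lemma 3.1 gives point 2. If $z\in B_j$ and $w_j(z)<2\nu$, Lemma 3.1 gives it too. Otherwise, let $r$ attain the maximum in $w_j(z)$, and let $\delta$ be the largest power of two not exceeding $\gamma_{j,r}w_j(z)$. Then
$$\nu\le\delta\le\min\big(\gamma_{j,r}/m,\ |z_r-z_{j,r}|\big).$$
So the tent indexed by $(j,r,\delta)$ exists and vanishes at $z$. Therefore $\mu(z)\ge\sqrt{\delta/\gamma_{j,r}}\ge\sqrt{w_j(z)/2}$, and Lemma 3.1 completes point 2.

For point 3, separate the tents with $\delta<\ell_{j,r}$ from the others. For almost every $x\in B_j$,
$$\sum_qc_q|g_q(x)|\le\frac A{v_j}+\sum_r\frac{4}{a_{j,r}\sqrt{\gamma_{j,r}\max(\nu,|x_r-z_{j,r}|)}} .$$
The integral of the square over $B_j$ is at most
$$C\Big(\frac1{mv_j}+\sum_r\frac{L}{a_{j,r}\gamma_{j,r}}\Big).$$
The same quantity bounds the sum of $c_q^2/v(q)$ over the tents at $z_j$. Sum over $j$, using $\sum_{j:z_j\in H}1/(a_{j,r}\gamma_H)=\gamma_H$. ∎

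## 5. Product partitions and decision trees

This section proves Corollary 2.5.

### 5.1. Upper bounds on the complexity

In case (a), let $S_r$ be the sum of the reciprocal lengths of the $k_r$ intervals on axis $r$. Then $k_r^2\le S_r$. Moreover, $\prod_rS_r$ is the sum of the reciprocal volumes of the cells, so it is at most $k^2/c_0$.

Let $\ell_{j,r}$ be half the length of the shortest interval adjacent to $z_{j,r}$. This defines a protection. On axis $r$, the sum of the reciprocal half-widths over all left endpoints is at most $4S_r$. Hence
$$\gamma_0^2\le4^d\prod_rS_r,\qquad\sum_H\gamma_H\le\sum_rk_r\Big(4^{d-1}\prod_{r'\ne r}S_{r'}\Big)^{1/2}\le d\,2^d\Big(\prod_rS_r\Big)^{1/2},$$
and $\Gamma_k\le Ck$.

In cases (b) and (c), we have $s\le2^dk$ and $\gamma_0^2\le Ck^2$. Also $\sum_H\gamma_H\le\sum_{j,r}a_{j,r}^{-1/2}$. In case (b), $a_{j,r}\ge c_0^{d-1}k^{-(d-1)/d}$. In case (c), $a_{j,r}\ge v_j\ge c_0/k$. The stated bounds follow.

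### 5.2. Trees attaining the bounds

Divide $[0,1/2)^d$ into $k=\prod_rk_r$ congruent cells with sides $h_r=1/(2k_r)$. In the $i$-th cell, place a box $Q_i$ with sides $h_r/4$ whose lower corner is offset by $h_r/4$ in each direction. Then shift $Q_i$ in the first direction by $\pi_ih_1/(8k)$, where $\pi_i\in\{0,\dots,k\}$. Set $f^\star=\sigma\sum_i\mathbf 1_{Q_i}$.

The family is separated. All coordinates of vertices are multiples of $1/\Theta$, with $\Theta=16k^2$. To represent $f^\star$ as a tree, first cut out the cells, then make $2d$ cuts in each. This tree has at most $(2d+1)k+d$ leaves, all with sides at least $h_r/4$. The number of leaves is thus of order $k$, which only affects the constants.

If all $\pi_i=0$, then $f^\star$ belongs to class (a), and $\Gamma(\mathcal Q)\ge k$.

If $\pi_i=i$, the $2k$ faces normal to the first direction lie in distinct hyperplanes, and each has area at most $k_1/k$. Therefore $\Gamma(\mathcal Q)\ge k^{3/2}k_1^{-1/2}$. Taking all $k_r=k^{1/d}$ gives case (b). Taking $k_2=k$ and the other $k_r=1$ gives case (c). ∎

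## References

1. P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv preprint, 2018.
2. D. Benkeser and M. van der Laan. The highly adaptive lasso estimator. *IEEE DSAA*, 2016.
3. A. Bibaut and M. van der Laan. Fast rates for empirical risk minimization over càdlàg functions with bounded sectional variation norm. arXiv preprint, 2019.
4. C. Butucea, J.-F. Delmas, A. Dutfoy and C. Hardy. Off-the-grid learning of mixtures from a continuous dictionary. arXiv preprint, 2022.
5. S. Chatterjee and S. Goswami. Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Ann. Statist.* 49, 2021.
6. A. Dalalyan, M. Hebiri and J. Lederer. On the prediction performance of the Lasso. *Bernoulli* 23, 2017.
7. B. Fang, A. Guntuboyina and B. Sen. Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Ann. Statist.* 49, 2021.
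8. J. Friedman and B. Popescu. Predictive learning via rule ensembles. *Ann. Appl. Stat.* 2, 2008.
9. A. Guntuboyina, D. Lieu, S. Chatterjee and B. Sen. Adaptive risk bounds in univariate total variation denoising and trend filtering. *Ann. Statist.* 48, 2020.
10. B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.
11. T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
12. R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* 4, 2003.
13. F. Ortelli and S. van de Geer. Adaptive rates for total variation image denoising. *J. Mach. Learn. Res.* 21, 2020.
14. F. Ortelli and S. van de Geer. Tensor denoising with trend filtering. *Math. Stat. Learn.* 4, 2021.
15. G. Tang, B. Bhaskar and B. Recht. Near minimax line spectral estimation. *IEEE Trans. Inform. Theory* 61, 2015.
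16. A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## Appendix A: Proofs of the upper bounds

Optimality of $\hat f_\lambda$ gives, for any $f_0\in\mathcal F$ and $u=\hat f_\lambda-f_0$,
$$\langle\hat f_\lambda-f^\star,u\rangle_n\le\sigma\langle\varepsilon,u\rangle_n-\lambda\big(V(\hat f_\lambda)-V(f_0)\big).\tag{5}$$
For $\hat f^{\,t}$ with $t=V(f_0)$, the same inequality holds without the last term.

### A.1. Proof of Theorem 2.2

Take $\nu=1/(2n^2)$ and $A=5d/\sqrt m$ in Lemma 4.1. Put $g=\sum_qs_{j(q)}c_qg_q$, so that $\eta(z)=\langle g,\varphi_z\rangle$.

Let $D_i$ be the lattice cell with lower corner $X_i$, and define $G(h)=\sqrt n\sum_i\varepsilon_i\int_{D_i}h$. This is a centered Gaussian variable with variance at most $\|h\|^2$. For $h\in\mathcal F$, it equals $\sqrt n\langle\varepsilon,h\rangle_n$.

Let $E$ be the span of $(\psi_R)_{R\in\mathcal A}$ and $\varphi_{z_1},\dots,\varphi_{z_s}$, with orthogonal projection $\Pi_E$. Let $\chi$ be the norm of the linear form $G$ on $E$. Then $\mathbb E\chi^2\le\dim E\le CL^d\Gamma_m$. Set $Z(z)=G(\varphi_z-\Pi_E\varphi_z)$. For $u\in\mathcal F$,
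$$G(u)\le\chi\|u\|+\sum_z\beta_z(u)Z(z).$$

The process $Z$ vanishes at $0$ and at the knots. At any other lattice point, $w_j(z)\ge n^{-2}=2\nu$ for all $j$, because $m$ and all the $\gamma_H$ are at most $n$. By Lemma 4.1, we can choose $K=CL^{d/2}$ such that $K\mu(z)\ge\sqrt{6L}\,\omega(z)$ at these points. The variance of $Z(z)$ is at most $\omega(z)^2\le1$, and a standard Gaussian $N$ satisfies $\mathbb E(|N|-t)_+^2\le e^{-t^2/2}$. Hence
$$\Xi=\max_z\big(|Z(z)|-K\mu(z)\big)_+\quad\text{satisfies}\quad\mathbb E\,\Xi^2\le n^{-2}.$$

Let $\bar Z(z)$ be $Z(z)$ clipped to $[-K\mu(z),K\mu(z)]$. The function $\bar Z+K\eta$ is bounded by $KA$, vanishes at $0$, and equals $KAs_j$ at $z_j$. So, for $f\in\mathcal F$ and $u=f-f_0$,
$$\sum_z\beta_z(u)\bar Z(z)+K\langle g,u\rangle\le KA\big(V(f)-V(f_0)\big).$$
Each $\beta_z(u)$ is a mixed difference of values of $u$, so $V(u)\le2^dn\|u\|$. Combining these bounds gives, for all $f\in\mathcal F$,
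$$G(f-f_0)\le\zeta\,\|f-f_0\|+KA\big(V(f)-V(f_0)\big),\qquad\mathbb E\zeta^2\le CL^{d+1}\Gamma_m,\tag{6}$$
where $\zeta=\chi+K\|g\|+2^dn\,\Xi$.

Take $\lambda=\sigma KA/\sqrt n$, which defines $C_0$. For either estimator, (5) and (6) give $\langle\hat f-f^\star,u\rangle_n\le\sigma\zeta\|u\|/\sqrt n$ with $u=\hat f-f_0$. Twice the left side equals
$$\|\hat f-f^\star\|_n^2+\|u\|^2-\|f_0-f^\star\|_n^2 .$$
Thus $\|\hat f-f^\star\|_n^2\le\|f_0-f^\star\|_n^2+\sigma^2\zeta^2/n$. Take expectations. ∎

### A.2. Proof of Theorem 2.3

Rescale so that $\sigma+M=1$, and take $f_0=f^\star$. The coefficients of $f^\star$ are mixed differences of its values, so they are bounded by $2^d$. In particular $V(f^\star)\le2^dn$. Note also that $c/n\le\lambda\le C$. Define
$$\rho(t)=\min(t^2,|t|),\qquad\Phi(u)=\tfrac18P\rho(u)+\tfrac\lambda2\big(V(f^\star+u)-V(f^\star)\big).$$

**Step 1: reduction to a linear process.** Let $\hat u=\hat f_\lambda-f^\star$. By (5),
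$$\|\hat u\|_n^2+2\lambda V(\hat f_\lambda)\le\|\varepsilon\|_n^2+2\lambda V(f^\star).$$
The event $\{\|\varepsilon\|_n>2\}$ has probability at most $e^{-cn}$, so it contributes at most $C/n$ to both risks. Since $\|u\|_\infty\le\|u\|_n+V(u)$, outside this event $\hat u$ belongs to the class
$$\mathcal U=\{u\in\mathcal F:\ V(u)+\|u\|_\infty\le Cn\}.$$

Using (5) again, together with $P_n\rho(u)\le\|u\|_n^2$, we get
$$\tfrac12\|\hat u\|_n^2+\tfrac14P\rho(\hat u)\le\big[\sigma\langle\varepsilon,\hat u\rangle_n-\Phi(\hat u)\big]+\big[\tfrac12(P-P_n)\rho(\hat u)-\Phi(\hat u)\big].$$
Bound each bracket by its supremum over $\mathcal U$. These suprema are nonnegative, since $0\in\mathcal U$.

The function $\Phi$ is deterministic and $\rho$ is 2-Lipschitz. By symmetrization and Fact C.1, the second supremum has expectation at most $\mathbb E\sup_{\mathcal U}[2\langle\epsilon',u\rangle_n-\Phi(u)]$, where the $\epsilon'_i$ are independent random signs. Moreover, $([\hat f_\lambda]_M-f^\star)^2\le2\rho(\hat u)$. It therefore suffices to prove, for $\xi=\sigma\varepsilon$ and for $\xi=2\epsilon'$, that
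$$\mathbb E\sup_{u\in\mathcal U}\big[\langle\xi,u\rangle_n-\Phi(u)\big]\le CL^{2d+1}\Gamma_m/n.\tag{7}$$

**Step 2: control of the noise.** Set $\vartheta=1/(8b)$ and $\nu=C_1L^{2d+1}/n$, with $C_1\ge1$ chosen below. The hypothesis on $\Gamma_m$ ensures $\nu\le1/m$. Define
$$G(h)=\sqrt n\langle\xi,h\rangle_n,\qquad h_1=\sum_{R\in\mathcal A}G(\psi_R)\psi_R,\qquad Z(z)=G(\varphi_z-\Pi\varphi_z).$$
Then
$$G(u)=\langle h_1,u\rangle+\sum_z\beta_z(u)Z(z),\qquad Z(0)=0.\tag{8}$$

By (2), $\|\varphi_z-\Pi\varphi_z\|_\infty\le CL^d$. By Fact C.2, the usual Gaussian and binomial tail bounds and a union bound, there is an event $\Omega$ of probability at least $1-n^{-6}$ on which:

- $|G(\psi_R)|\le C\sqrt L$ for all $R\in\mathcal A$;
- $|Z(z)|\le C\sqrt L\,\omega(z)+CL^{d+1}/\sqrt n$ for all $z$ in the grid of mesh $1/n$;
- $\max_i|\xi_i|\le C\sqrt L$, and each slab $\{l/n\le x_r<(l+1)/n\}$ contains at most $CL$ design points.

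These constants do not depend on $C_1$. On $\Omega$, we have $\|h_1\|^2\le CL^{d+1}\Gamma_m$ and $\|h_1\|_\infty\le CL^{d+1/2}\nu^{-1/2}$. Choose $C_1$ so that the last bound is at most $\vartheta\sqrt n/2$.

For an arbitrary $z$, let $z'$ be obtained by rounding $z$ down to the grid. The difference $\varphi_z-\varphi_{z'}$ is supported on $d$ slabs. Hence $\omega(z')\le\omega(z)+\sqrt{d/n}$ and, on $\Omega$,
$$|Z(z)-Z(z')|\le|G(\varphi_z-\varphi_{z'})|+|\langle h_1,\varphi_z-\varphi_{z'}\rangle|\le CL^{3/2}/\sqrt n .$$
Apply Lemma 4.1 with $A=5d/\sqrt m-\sqrt\nu$. For a suitable $K=CL^{d/2}$, we obtain on $\Omega$
$$|Z(z)|\le K\big(\mu(z)+\sqrt\nu\big)\qquad\text{for all }z\in[0,1)^d.\tag{9}$$
Put $\kappa=5dK/\sqrt m$ and $\lambda=2\kappa/\sqrt n$, which defines $C_0$.

**Step 3: a certificate with a bounded representer.** Keep only the tents with $c_q/v(q)\le T$, where $T=c\sqrt n/(KL)$. Let $\tilde\eta$ be the resulting certificate and $\tilde g$ its representer. At most $CL$ tents overlap, so $K\|\tilde g\|_\infty\le\vartheta\sqrt n/2$ when $c$ is small.

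Let $o_j$ be the weight removed at $z_j$. A removed tent satisfies $c_q\le c_q^2/(Tv(q))$. By Lemma 4.1, $\sum_jo_j\le CL\Gamma_m/T$.

Since $|\tilde\eta|\le|\eta|$, (9) gives $|Z+K\tilde\eta|\le\kappa$ everywhere. Since $\mu(z_j)=0$, it also gives
$$s_j(Z+K\tilde\eta)(z_j)\ge\kappa-2K\sqrt\nu-Ko_j .$$
Set $h=(h_1-K\tilde g)/\sqrt n$. By (8), on $\Omega$ and for all $u\in\mathcal F$,
$$\langle\xi,u\rangle_n\le\langle h,u\rangle+\frac\lambda2\big(V(f^\star+u)-V(f^\star)\big)+\frac{2^dK}{\sqrt n}\Big(2s\sqrt\nu+\sum_jo_j\Big).$$
The last term is at most $C(L^{(3d+1)/2}+L^{d+2})\Gamma_m/n$.

We have $\|h\|_\infty\le\vartheta$. Distinguishing $|u|\le1$ from $|u|>1$ gives the pointwise bound $hu\le\vartheta\rho(u)+h^2/(4\vartheta)$. Therefore
$$\langle h,u\rangle\le\tfrac18P\rho(u)+CL^{d+1}\Gamma_m/n .$$
On $\Omega$, the supremum in (7) is thus at most $CL^{2d+1}\Gamma_m/n$. Outside $\Omega$, it is at most $Cn(1+\max_i|\xi_i|)$, which contributes at most $C/n$ by the Cauchy–Schwarz inequality. This proves (7). ∎

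## Appendix B: Proofs of the lower bounds

### B.1. Residual sums

Fix the design and $\lambda\geq0$. Let $u=\hat f_\lambda-f^\star$, and define
$$\kappa=\frac{\sqrt n\,\lambda}{\sigma},\qquad\mathsf R(f)=\frac{\sqrt n}\sigma\langle Y-\hat f_\lambda,f\rangle_n .$$
The optimality conditions give
$$|\mathsf R(\varphi_z)|\le\kappa\ \text{ for all }z,\qquad\mathsf R(\varphi_z)=\kappa\operatorname{sign}\beta_z(\hat f_\lambda)\ \text{ at the knots of }\hat f_\lambda.\tag{10}$$
Under (L), the inequality extends to all $z$, because on the design each $\varphi_z$ agrees with a lattice feature or with $0$.

For a box $S$ containing design points, write $\mathsf R(S)=\mathsf R(\mathbf 1_S)$ and
$$e(S)=\frac{\sqrt n}{\sigma}\|u\mathbf 1_S\|_n,\qquad N(S)=\frac1{\sqrt{nP_n(S)}}\sum_{X_i\in S}\varepsilon_i .$$
Let $e=\sqrt n\|u\|_n/\sigma$. By the Cauchy–Schwarz inequality,
$$\big|\mathsf R(S)-\sqrt{P_n(S)}\,N(S)\big|\le\sqrt{P_n(S)}\,e(S).\tag{11}$$

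Call a family of $J$ disjoint boxes $S_l$ *noisy* if $\sum_lN(S_l)^2\ge J/2$. This event does not depend on $\lambda$. By Fact C.3, it fails with probability at most $\exp(-J/16)$.

**Lemma B.1.** *If the family is noisy and $P_n(S_l)\ge q$ for all $l$, then either $\sum_le(S_l)^2\ge J/9$ or $\max_l|\mathsf R(S_l)|\ge\sqrt q/3$.*

*Proof.* By (11) and the triangle inequality in $\mathbb R^J$,
$$\sqrt{J/2}\le\Big(\sum_le(S_l)^2\Big)^{1/2}+\sqrt{J/q}\,\max_l|\mathsf R(S_l)| .$$
The claim follows because $2/3<1/\sqrt2$. ∎

### B.2. Proof of Theorem 2.4

In this proof, $\gamma_0$ and $\gamma_H$ denote the terms of (1), $\Gamma=\Gamma(\mathcal Q)$ and $k=|\mathcal Q|$. The boxes are disjoint, and so are the faces lying in one hyperplane. By the Cauchy–Schwarz inequality, $k\le\gamma_0$, and $H$ contains at most $\gamma_H$ faces. All sides have length at least $1/\Theta$, so $\Gamma\le\Theta^C$. The exponent in the condition on $n$ is chosen last, larger than all others.

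Let $\tau=n^{-1/(4d)}$. For each knot $z_j$ of $f^\star$, let $s_j$ be the sign of its coefficient. Let $\Lambda_j$ be the tent centered at $z_j$ with all half-widths $\tau$. It vanishes at $0$ and at the other knots, and its representer satisfies $|g_j|\le n^{1/4}$.

We condition on a design such that $|P_n(S)-P(S)|\le Cn^{-1/d}$ for all boxes $S$. Under (L) this is automatic, with $P$ the Lebesgue measure. Under (R), we also require
$$\max_j\sup_z|(P-P_n)(g_j\varphi_z/p)|\le Ckn^{-1/4}.\tag{12}$$
By Fact C.4 and Markov's inequality, such designs have probability at least $1/2$. Every box to which we apply Lemma B.1 or (11) has volume at least $\Theta^{-C}$, and hence $c|S|\le P_n(S)\le C|S|$.

Let $\mathcal S_J$ be the partition of the cube into $J$ equal slabs normal to the first axis. Let $\mathcal G$ be the event on which $\|\varepsilon\|_n\le2$, the family $\mathcal S_{\lceil100\Gamma\rceil}$ is noisy, and
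$$\sqrt n\,|\langle\varepsilon,\varphi_z-\varphi_{z'}\rangle_n|\le C\sqrt L\,\|\varphi_z-\varphi_{z'}\|_n\quad\text{for all }z,z'.\tag{13}$$
A union bound over the distinct restrictions of the features gives $\mathbb P(\mathcal G)\ge0.95$. In Steps 1 to 3, we work on $\mathcal G$ and assume $e^2\le\Gamma$.

**Step 1: the bound in (10) is almost attained at the true knots.** By (10), each slab of $\mathcal S_J$ satisfies $|\mathsf R(S)|\le2\kappa$. Lemma B.1 then gives $\kappa\ge c/\sqrt\Gamma$. By (5),
$$V(\hat f_\lambda)\le V(f^\star)+2\sigma e/\kappa.\tag{14}$$
Hence $V(u)\le\sigma\Theta^C$. The intercept of $u$ is bounded by $\|u\|_n+V(u)$.

We claim that $|\langle g_j,u\rangle|\le\sigma\Theta^Cn^{-1/4}$. Under (L), this follows from $\|u\|=\sigma e/\sqrt n$. Under (R), write
$$\langle g_j,u\rangle=P_n(g_ju/p)+(P-P_n)(g_ju/p).$$
Bound the first term by the Cauchy–Schwarz inequality, and the second by expanding $u$ in features and using (12).

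On the other hand, $\langle g_j,f^\star\rangle=\beta_{z_j}(f^\star)$ has absolute value at least $\sigma/\Theta$. So $\langle g_j,\hat f_\lambda\rangle=\sum_z\beta_z(\hat f_\lambda)\Lambda_j(z)$ has sign $s_j$. Therefore $\hat f_\lambda$ has a knot $z$ of sign $s_j$ within sup-distance $\tau$ of $z_j$. We have $\|\varphi_z-\varphi_{z_j}\|_n^2\le C\tau$. By (10) and (13),
$$s_j\mathsf R(\varphi_{z_j})\ge\kappa-\Delta,\qquad\Delta=C\sqrt\tau\,(\sqrt L+\sqrt\Gamma).\tag{15}$$
By the condition on $n$, $\Delta$ is smaller than any prescribed negative power of $\Theta$.

**Step 2: the volumes.** Summing (15) over the vertices of $Q$ gives $|\mathsf R(Q)|\ge2^d(\kappa-\Delta)\ge\kappa$. By (11),
$$e^2+\sum_QN(Q)^2\ge c\kappa^2\gamma_0^2 .$$
Let $\Omega_0$ be the event that $\mathcal S_{\lceil100\gamma_0\rceil}$ is noisy, so that $\mathbb P(\Omega_0)\ge0.99$. On $\Omega_0$, Lemma B.1 gives $e^2\ge\gamma_0$ or $\kappa^2\ge c/\gamma_0$. In both cases,
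$$e^2+\sum_QN(Q)^2\ge c\gamma_0\mathbf 1_{\Omega_0}.\tag{16}$$

**Step 3: the faces.** Fix a direction $r$, and write points as $(x,y)$, where $x$ is the $r$-th coordinate. Let $\delta=1/(2\Theta)$. To each $H=\{x=t\}$, attach the slab $T_H=\{t\le x<t+\delta\}$. These slabs are disjoint.

Let $F$ be a face in $H$, viewed as a box in the variable $y$, and put $S_F=[t,t+\delta)\times F$. For a vertex $z_j=(t,y)$ of $F$ and $x\in[t,t+\delta]$, define
$$D_y(x)=s_j\,\mathsf R(\varphi_{(t,y)}-\varphi_{(x,y)})=s_j\,\mathsf R\big([t,x)\times\{y'\ge y\}\big).$$
By (10) and (15), $D_y(x)\ge-\Delta$. The signs $s_j$ alternate over the vertices of $F$. By inclusion–exclusion,
$$\sum_yD_y(x)=s_F\,\mathsf R([t,x)\times F)$$
for a deterministic sign $s_F$. It follows that
$$s_F\,\mathsf R(S_F)\ge-2^d\Delta,\qquad|D_y(x)|\le|\mathsf R([t,x)\times F)|+2^d\Delta.\tag{17}$$
The second inequality does not involve $\kappa$. It bounds a residual sum over a large cross-section by a residual sum over the small cross-section $F$.

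If $s_FN(S_F)\le-1$, the first inequality in (17) and (11) give $e(S_F)\ge1/2$. Summing over the $2k$ faces normal to direction $r$,
$$e^2\ge\tfrac14\sum_F\mathbf 1\{s_FN(S_F)\le-1\}.\tag{18}$$

Next, let $J=\lceil100\gamma_H\rceil$ and $x_l=t+l\delta/J$. For each face $F\subset H$, fix one vertex $(t,y)$ and consider the $J$ boxes $[x_{l-1},x_l)\times\{y'\ge y\}$. Each has volume at least $c\delta/J$, since $y\in[0,1/2]^{d-1}$. Let $\Omega_H$ be the event that all these families are noisy. A union bound gives $\mathbb P(\Omega_H)\ge1-\gamma_H\exp(-6\gamma_H)\ge0.99$.

Define
$$N_F^*=\max_{l\le J}\ \frac{1}{\sqrt{nP_n(S_F)}}\ \Big|\sum_{X_i\in[t,x_l)\times F}\varepsilon_i\Big| .$$
By Doob's inequality, $\mathbb E(N_F^*)^2\le4$.

Suppose that $\Omega_H$ holds and $e(T_H)^2<J/9$. For every $F\subset H$, Lemma B.1 and (17) give
$$c\sqrt{\delta/J}\le\max_l|\mathsf R([t,x_l)\times F)|\le C\sqrt{\delta|F|}\,\big(N_F^*+e(S_F)\big).$$
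Divide by $\sqrt{\delta|F|}$, square, and sum over $F\subset H$:
$$e(T_H)^2+\sum_{F\subset H}(N^*_F)^2\ge c\gamma_H^2/J\ge c\gamma_H .$$
This also holds when $e(T_H)^2\ge J/9$. Summing over the hyperplanes normal to direction $r$,
$$e^2+\sum_F(N_F^*)^2\ge c\sum_{H\perp r}\gamma_H\mathbf 1_{\Omega_H}.\tag{19}$$

**Step 4: conclusion.** Taking $c\le1$, the right sides of (16), (18) and (19) are at most $\Gamma$. So these inequalities hold on $\mathcal G$ even when $e^2>\Gamma$. Only $e$ depends on $\lambda$ in them. Take the infimum over $\lambda$, then expectations. Since a standard Gaussian exceeds $1$ with probability greater than $0.15$, the quantity $\mathcal E=\mathbb E\inf_\lambda e^2$ satisfies
$$\mathcal E+k\ge c\gamma_0,\qquad\mathcal E\ge ck,\qquad\mathcal E+8k\ge c\sum_{H\perp r}\gamma_H\quad(1\le r\le d).$$
Hence $\mathcal E\ge c\Gamma$. Integrating over the design completes the proof. ∎

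### B.3. Proof of Theorem 2.6

We have $V\le2^dW$, with equality at every sum of separated boxes. For such an $f_0$,
$$V(f)-V(f_0)\le2^d\big(W(f)-W(f_0)\big).\tag{20}$$
Inequality (5) also holds for $\tilde f_\lambda$ with $W$ in place of $V$. Point 1 follows by inserting (20) in (6).

For point 2, use the construction of Section 5.2 with $k_2=k$ and the other $k_r=1$. Number the cells along the second axis, and take $\pi_i=\pi_{i+k/2}=i$ for $i\le k/2$. Then $\Gamma=\Gamma(\mathcal Q)$ is of order $k^{3/2}$.

Define $u$, $\kappa$, $\mathsf R$ and $e$ from $\tilde f_\lambda$. The optimality conditions are now
$$\mathsf R(1)=0,\qquad|\mathsf R(S)|\le\kappa\ \text{ for every box }S,\qquad\mathsf R(\tilde f_\lambda)=\kappa W(\tilde f_\lambda).$$
Apply (6) with $f_0=f^\star$ and $m=\sqrt n$. Add to $\mathcal G$ the condition $\zeta^2\le CL^{d+1}\sqrt n$. By Markov's inequality, the resulting event has probability at least $0.9$. We work on this event and assume $e^2\le\Gamma$.

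We first show that $\mathsf R(Q_i)$ is close to $\kappa$. As in Step 1 above,
$$\kappa\ge c/\sqrt\Gamma,\qquad W(\tilde f_\lambda)-W(f^\star)\le2\sigma e/\kappa .$$
Take the signed sum of the tents of height one on the protecting boxes. Its representer $g$ satisfies $\langle g,f\rangle\le V(f)$ for all $f\in\mathcal F$, with equality at $f^\star$, and $\|g\|\le C\Gamma$. By (20),
$$W(f^\star)-W(\tilde f_\lambda)\le C\Gamma\|u\| .$$
In particular $W(\tilde f_\lambda)>0$. The optimality conditions and (13) then give $\kappa=\max_S|\mathsf R(S)|\le C\sqrt L+e$.

Finally, $\mathsf R(u)\le\sqrt n\langle\varepsilon,u\rangle_n$. Combining these bounds with (6) and (20),
$$\sigma\sum_i\big(\kappa-\mathsf R(Q_i)\big)=\kappa\big(W(f^\star)-W(\tilde f_\lambda)\big)+\mathsf R(u)\le\sigma k^CL^Cn^{-1/4}=:\sigma\Delta.$$
The summands are nonnegative, so $\mathsf R(Q_i)\ge\kappa-\Delta$ for every $i$.

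Fix $i\le k/2$ and write
$$Q_i=[t,t')\times[y_1,y_2)\times U,\qquad Q_{i+k/2}=[t,t')\times[y_3,y_4)\times U,$$
where the factor $U$ is absent if $d=2$. We have $(y_3-y_2)|U|\ge c$. Let $F,F'$ be the two faces in $H=\{x=t\}$. Take $\delta$, $T_H$, $x_l$ and $N^*_F$ as in Step 3, with $J=\lceil100\sqrt k\rceil$. Set
$$o=\max_l\big(|\mathsf R([t,x_l)\times F)|+|\mathsf R([t,x_l)\times F')|\big),\qquad\mathsf R_l(y,y')=\mathsf R\big([x_l,t')\times[y,y')\times U\big).$$
For $0\le l\le J$, we have
$$\mathsf R_l(y_1,y_2)+\mathsf R_l(y_3,y_4)\ge2\kappa-2\Delta-o,\qquad\mathsf R_l(y_1,y_4)\le\kappa .$$
Subtracting, and using the optimality conditions for the lower bound,
$$-\kappa\le\mathsf R_l(y_2,y_3)\le-\kappa+2\Delta+o .$$
Hence each of the $J$ boxes $[x_{l-1},x_l)\times[y_2,y_3)\times U$ satisfies $|\mathsf R|\le2\Delta+o$.

Let $\Omega_H$ be the event that this family is noisy. On $\Omega_H$, Lemma B.1 gives $e(T_H)^2\ge J/9$ or $o\ge c\sqrt{\delta/J}$. We also have $o\le C\sqrt{\delta/k}\,(N_F^*+N_{F'}^*+e(T_H))$. In both cases,
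$$e(T_H)^2+(N_F^*)^2+(N_{F'}^*)^2\ge c\sqrt k .$$
Sum over the $k/2$ disjoint slabs and conclude as in Step 4. This gives $\mathbb E\inf_\lambda e^2\ge ck^{3/2}-4k$, which proves point 2 for $k\geq C$. ∎

## Appendix C: Auxiliary results

**Fact C.1 (Contraction with an offset [12]).** Let $\epsilon'_i$ be independent random signs, let $\rho$ be $\ell$-Lipschitz, and let $\Phi$ be any function on the index set. For fixed points $x_i$,
$$\mathbb E\sup_u\Big[\sum_i\epsilon'_i\rho(u(x_i))-\Phi(u)\Big]\le\mathbb E\sup_u\Big[\ell\sum_i\epsilon'_iu(x_i)-\Phi(u)\Big].$$

**Fact C.2 (Bernstein's inequality [16, Section 2.2]).** Assume (R). Let the $\xi_i$ be i.i.d., independent of the design, with $\mathbb E\exp(t\xi_i)\le\exp(2t^2)$ for all real $t$. For bounded $h$ and $t>0$, with probability at least $1-2\exp(-t)$,
$$\sqrt n\,|\langle\xi,h\rangle_n|\le C\big(\|h\|\sqrt t+\|h\|_\infty\,t/\sqrt n\big).$$

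**Fact C.3 (Chi-square lower tail [10]).** We have $\mathbb P(\chi_J^2\le J/2)\le\exp(-J/16)$.

**Fact C.4 (Vapnik–Chervonenkis bound [16, Sections 2.6 and 2.14]).** Assume (R). For a fixed bounded measurable function $w$, with the supremum taken over all boxes,
$$\mathbb E\sup_S|(P_n-P)(w\mathbf 1_S)|\le C\|w\|_\infty/\sqrt n .$$
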